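\documentclass[12pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BOPT}{\mathrm{BOPT}}
\newcommand{\E}{\mathbb{E}}

\title{Near-optimal mechanisms with budget\\ for unknown users with a known cost model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a website should share a fixed budget among $n$ users when it knows their cost model but neither their types nor a prior. For the model of Chen, Tang, Wang, Xiao and Yang, we give a deterministic, anonymous and continuous rule that sees only the posted qualities and never overspends. A pure Nash equilibrium always exists. In each one, the total quality is at least that of the optimal full-information reward function minus $3Q+\gamma$, where $Q$ bounds the quality one user can produce and $\gamma>0$ can be chosen at will. With independent private types, every Bayes--Nash equilibrium of the same rule loses $O(Q\sqrt{n\log n})+\gamma$ in expectation, while for some i.i.d.\ priors every mechanism loses $\Omega(Q\sqrt n)$. Up to a factor $O(\log n)$, the upper bounds extend to every fixed smooth family of convex single-crossing costs on a known quality range that satisfies the standard third-derivative condition.
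\end{abstract}

\section{Introduction}

Video platforms, question-and-answer forums and other user-generated-content (UGC) websites live on what their users post. Good posts take effort, so many of these websites set aside a budget and pay it out according to quality \cite{GM11,GH14}. The website wants to maximize the \emph{gross product}, the sum of the qualities of all posts.

The familiar way to pay is to divide the budget in proportion to quality. This needs no information about the users and cannot overspend. Xia et al.\ \cite{XQYL14} study when it has an equilibrium. Rokhlin and Usov \cite{RU17} show that, for power costs, it approaches the best linear reward in large markets. Chen et al.\ \cite{CTWXY19} take a different route. In their model a user of type $q$ can produce any quality $x\le q$ at cost $Cx/q$. They compute the optimal common reward function for a website that knows all the types, and show that proportional division can be arbitrarily worse. Their later paper \cite{CTWXY22} treats convex costs and proves that linear rewards guarantee exactly half of the optimum.

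The optimal reward function is tailored to the type profile, which a real website does not have. It must decide which users to exclude, which to pool at a common quality, and which to push to their limit. If the profile is guessed wrongly, the function may also break the budget. This raises the following question:

\begin{quote}
Can a website that sees nothing but the posts do as well as one that knows every user's type?
\end{quote}

We show that it can, up to the value of three posts. For the model of \cite{CTWXY19} we give one explicit rule, depending only on the budget, the constant $C$ and a smoothing parameter, with the following guarantees. Here $Q$ bounds the types and is not known to the rule, and we omit an additive term that the smoothing parameter makes arbitrarily small.
\begin{enumerate}
\item For every type profile, a pure Nash equilibrium exists, and every pure equilibrium loses at most $3Q$ against the optimal reward function for that profile (Corollary~\ref{cor:basic}). No continuous rule can replace $3$ by a constant below $1$ (Theorem~\ref{thm:lowerQ}). Proportional division can lose almost half of the optimum, however large the market is (Theorem~\ref{thm:prop}).
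\item If types are private and independent, every Bayes--Nash equilibrium loses $O(Q\sqrt{n\log n})$ in expectation (Theorem~\ref{thm:bayes}). This is optimal up to the factor $\sqrt{\log n}$ (Theorem~\ref{thm:lowern}). For i.i.d.\ types with finite support, the same bound holds against the best mechanism of any kind that knows the prior (Corollary~\ref{cor:bopt}).
\end{enumerate}
The construction extends to the smooth convex single-crossing costs of screening theory, under the usual third-derivative condition and at the price of a factor $O(\log n)$ in the loss (Theorem~\ref{thm:general}).

Several earlier rules also use no information about costs, and they give multiplicative guarantees. Chawla et al.\ \cite{CHS12} prove a prior-independent constant approximation for the best submission in a contest. Anagnostides et al.\ \cite{Ana26} share a budget among agents with binary actions and obtain a price of anarchy of $2$ in large markets, which no deterministic rule improves. Bergemann et al.\ \cite{BHM25} find the best surplus ratio for a buyer facing one supplier of unknown cost. The last two papers compare with personalized payments. We compare with the best common reward function and we know the cost model, so their lower bounds do not apply.

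Another line of work learns the population from reports, as in Segal \cite{Seg03} and Baliga and Vohra \cite{BV03}. Anari et al.\ \cite{AGN14} and Rubinstein and Zhao \cite{RZ23} do this for single-parameter procurement under a budget. Our rule collects no reports, and in our problem any truthful mechanism loses $\Omega(Q\sqrt n)$ on some profile. The idea that a designer can exploit what agents know about each other is classical \cite{Mas99,CR05}, and Feng and Hartline \cite{FH18} show that a natural non-truthful auction can beat all truthful prior-independent ones. Piketty \cite{Pik93} lets a tax depend on the whole profile of incomes, but his planner knows the distribution of types. To our knowledge, the rule below is the first to match the optimum of \cite{CTWXY19} up to a constant number of posts without types, priors or reports.

Our rule gives up one feature of \cite{CTWXY19}: as under proportional division, a user's reward depends on the other posts. We make no claim about correlated equilibria or the convergence of learning.

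\subsection{Our Techniques}

We cut quality into horizontal layers, as in Wilson's demand-profile method \cite{Wil93}. Suppose a unit of quality is worth $p$ to the website. To buy layer $y$ from $k$ users, a common reward function must pay each of them the marginal cost of the weakest one. The largest possible profit in each layer then gives an upper bound on the optimum.

The website cannot evaluate this bound, since it does not know the costs. It does see the number $N(y)$ of posts that reach level $y$. From this it forms the estimate
\[
D(y)=\sup_{z\ge y}N(z)\left(p-\frac Cz\right)
\]
of the profit in layer $y$, and it pays for that layer at the rate $p-D(y)/N(y)$. The key fact is that this estimate is confirmed by the users' own behavior. If a user declines to go beyond level $z$, then her cost is so high that buying \emph{any} layer from $N(z)$ users at her marginal cost earns at most $D$ in that layer. An equilibrium thus supplies a dual certificate of its own near-optimality.

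Two more ingredients are needed. First, the optimum pools different types at one quality, and a pool hides the types inside it. We count each post as fading out over a short interval above its quality, which lets stronger users leave a pool at an arbitrarily small cost to the website. Second, $p$ must be chosen to meet the budget. We compute a separate $p$ for each user from the other users' posts. This is the leave-one-out device of \cite{Seg03,AGN14}.

For general costs, $D$ solves a differential equation. This equation is a form of the first-order condition of Mirrlees \cite{Mir71}, written in terms of the observed distribution of outputs as in Saez \cite{Sae01}. That literature uses it to describe an optimum. We use it as the payment rule of a finite game and bound the loss in its equilibria.

\section{Preliminaries}

There are $n\ge2$ agents and a budget $B>0$. A \emph{type} $t$ consists of a capacity $q_t\in(0,\infty)$ and a nondecreasing marginal cost $g_t:(0,\infty)\to[0,\infty]$, which is bounded on $(0,q_t)$ and infinite on $[q_t,\infty)$. An agent of type $t$ posts a quality $x\in[0,q_t]$. Her utility is her reward minus $\int_0^xg_t$. We write $q_i,g_i$ for the type of agent $i$, and $X=\sum_ix_i$ for the gross product. Throughout, $Q$ is any upper bound on the agents' capacities.

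A \emph{cost model} is a set of types in which any two marginal costs are pointwise comparable. The type with the lower marginal cost is called \emph{stronger}. Our main example is the model of \cite{CTWXY19}, which we call the \emph{basic model}. Its types are the numbers $q>0$, and for a constant $C>0$,
\[
g_q(y)=\begin{cases}C/q,&y<q,\\ \infty,&y\ge q.\end{cases}
\]

\begin{definition}[Full-information optimum]
For a type profile, $\OPT$ is the supremum of $\sum_ix_i^*$ over all functions $f:[0,\infty)\to[0,\infty)$ and all profiles $x^*$ such that $\sum_if(x_i^*)\le B$ and each $x_i^*$ maximizes $f(x)-\int_0^xg_i$ over $[0,q_i]$.
\end{definition}

In the basic model, this is the value computed in \cite{CTWXY19}.

\begin{definition}[Sharing rule]
A sharing rule is a map $R:[0,\infty)^n\to[0,\infty)^n$ with $\sum_iR_i(x)\le B$ for every $x$. It may depend on the cost model, but not on the agents' types. It is anonymous if permuting the posts permutes the rewards in the same way.
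\end{definition}

The budget must therefore be respected both in and out of equilibrium. We write $u_+=\max\{u,0\}$, and $\|\cdot\|$ for the supremum norm.

\section{The Proportional Mechanism}

The proportional mechanism pays $Bx_i/X$ to agent $i$, and pays nothing if $X=0$. The bad example in \cite{CTWXY19} has one dominant agent, and the loss there is less than $Q$. One might hope that the loss is always a few posts. This is false. Proofs that do not appear in the text are given in the appendices.

\begin{theorem}\label{thm:prop}
In the basic model, for all integers $k\ge1$ and $r\ge2$, there are a budget and a type profile with $Q=1$ and $\OPT=2k$ such that every pure Nash equilibrium of the proportional mechanism has $X\le(1/2+1/r)\OPT$.
\end{theorem}

\section{A Mechanism That Needs No Types}\label{sec:mech}

In this section, we first bound $\OPT$ layer by layer. We then list the properties that an estimate of this bound should have, and turn any such estimate into a sharing rule.

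Let $g_{(1)}\le\dots\le g_{(n)}$ be the agents' marginal costs in sorted order. For $p>0$, define
\[
\Pi_p(y)=\max_{1\le k\le n}k\bigl(p-g_{(k)}(y)\bigr)_+ .
\]
This function vanishes for $y\ge Q$.

\begin{lemma}\label{lem:layer}
In every cost model and for every $p>0$, we have $p\cdot\OPT\le B+\int_0^\infty\Pi_p$.
\end{lemma}

A \emph{count} is a nonincreasing Lipschitz function $N:[0,\infty)\to[1,n]$ that equals $1$ for all large arguments.

\begin{definition}[Profit estimate]\label{def:est}
Let $\Lambda,\rho\ge1$. Suppose that each $p>0$ and each count $N$ are assigned a function $D_p[N]$ on $(0,\infty)$, and put
\[
L_p[N]=pN-D_p[N],\qquad m_p[N]=L_p[N]/N .
\]
We call $D$ a $(\Lambda,\rho)$-estimate for a cost model if the following hold for all $p>0$, all counts $N,M$, all types $t$ and all $z>0$.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $D_p[N]$ is nonincreasing, and $p\le D_p[N]\le pN$.
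\item $D_p[N]$ and $L_p[N]$ are pointwise nondecreasing in $p$.
\item $\|D_p[N]-D_p[M]\|\le\Lambda p\|N-M\|$.
\item If $0\le\varepsilon<1$ and $g_t(z)\ge(1-\varepsilon)m_p[N](z)$, then for every $y>0$,
\[
N(z)\bigl(p-g_t(y)\bigr)_+\le D_p[N]\bigl((1-\varepsilon)y\bigr)+\rho\varepsilon pN(z).
\]
\item If $m_p[N](z)\le g_t(z)$, then $m_p[N]\le g_t$ on $[z,\infty)$.
\end{enumerate}
\end{definition}

Here $L$ is the amount spent on a layer and $m$ is the rate paid for it. Property (P4) is the certificate described in the introduction. In this section we use it only with $\varepsilon=0$.

\begin{lemma}\label{lem:basic}
In the basic model,
\begin{equation}\label{eq:basicD}
D_p[N](y)=\sup_{z\ge y}N(z)\left(p-\frac Cz\right)
\end{equation}
is a $(1,1)$-estimate. Moreover, $m_p[N]$ is nonincreasing.
\end{lemma}

Fix an estimate and a parameter $\delta>0$. Let $\varphi(u)$ be $1$ for $u\le0$, be $1-u/\delta$ for $0\le u\le\delta$, and be $0$ for $u\ge\delta$. Our rule is Algorithm~\ref{alg:rule}, and Table~\ref{tab:notation} collects the notation.

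\begin{algorithm}[htbp]
\For{$i\leftarrow1$ \KwTo $n$}{
  $N_i(y)\leftarrow1+\sum_{j\ne i}\varphi(y-x_j)$\;
  $H_i\leftarrow\delta+\max_{j\ne i}x_j$\;
  $p_i\leftarrow$ the solution $p>0$ of $\displaystyle\int_0^{H_i}\bigl(L_p[N_i](y)+\Lambda p\bigr)\,dy=B$\;
  $\displaystyle R_i(x)\leftarrow\int_0^{x_i}m_{p_i}[N_i](y)\,dy$\;
}
\caption{The Layer Mechanism}\label{alg:rule}
\end{algorithm}

\begin{table}[htbp]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\Pi_p(y)$ & the largest profit in layer $y$, given the true types\\
$D_p[N](y)$ & its estimate from the count $N$\\
$L_p[N](y)$, $m_p[N](y)$ & the spending on layer $y$, and the rate paid for it\\
$N_i$, $H_i$, $p_i$ & the count, highest paid level and price for agent $i$\\
$T$ & $Q+\delta$, used only in the analysis\\
\bottomrule
\end{tabular}
\end{table}

None of $N_i,H_i,p_i$ depends on $x_i$. So each agent faces an ordinary reward function, determined by the other posts. In the basic model this function is nondecreasing and concave, and it is easy to compute. The map $z\mapsto N_i(z)(p-C/z)$ is concave on each of the at most $2n$ linear pieces of $N_i$. One sweep from right to left therefore gives $D_p[N_i]$, and bisection gives $p_i$ to any desired precision.

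\begin{lemma}\label{lem:rule}
The layer mechanism is a well-defined, continuous and anonymous sharing rule.
\end{lemma}

Our guarantees use only the following consequence of optimal behavior.

\begin{lemma}\label{lem:stop}
Let $\mu$ be bounded and measurable, and suppose $x$ maximizes $\int_0^x(\mu-g_t)$ over $[0,q_t]$. Then there are points $z>x$, arbitrarily close to $x$, with $g_t(z)\ge\mu(z)$.
\end{lemma}

We can now prove the main theorem.

\begin{theorem}\label{thm:pure}
Suppose the cost model has a $(\Lambda,\rho)$-estimate. For every type profile, the layer mechanism has a pure Nash equilibrium, and every pure Nash equilibrium satisfies
\[
X\ge\OPT-(2\Lambda+1)(Q+\delta)-\frac{n\delta}2 .
\]
\end{theorem}

\begin{proof}
The utility of agent $i$ is $\int_0^{x_i}(m_{p_i}[N_i]-g_i)$. It is continuous in $x$ by Lemma~\ref{lem:rule}. By (P5), the integrand is positive on an initial interval, possibly empty, and nonpositive afterwards. So the utility is quasi-concave in $x_i$. A game whose strategy sets are compact intervals and whose utilities are continuous and quasi-concave in the player's own strategy has a pure equilibrium \cite{Gli52}.

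Now let $x$ be any pure equilibrium. Let $a$ be an agent with the smallest price, and put $p=p_a$. Fix an agent $i$. By Lemma~\ref{lem:stop} and (P2), there are points $z\downarrow x_i$ with
\[
g_i(z)\ge m_{p_i}[N_i](z)\ge m_p[N_i](z).
\]
Apply (P4) with $\varepsilon=0$, let $z\downarrow x_i$, and then apply (P3) with $\|N_i-N_a\|\le1$. For every $y>0$ this gives
\begin{equation}\label{eq:cert}
N_i(x_i)\bigl(p-g_i(y)\bigr)_+\le D_p[N_i](y)\le D_p[N_a](y)+\Lambda p .
\end{equation}
Given $k$, let $i$ have the lowest post among the $k$ strongest agents. Then $N_i(x_i)\ge k$ and $g_i\le g_{(k)}$. Hence (\ref{eq:cert}) implies $\Pi_p\le D_p[N_a]+\Lambda p$.

Since $H_a\le T=Q+\delta$, Lemma~\ref{lem:layer} and the equation defining $p_a$ give
\[
p\cdot\OPT\le\int_0^T\bigl(L_p[N_a]+\Lambda p\bigr)+\int_0^T\bigl(D_p[N_a]+\Lambda p\bigr)
=p\int_0^TN_a+2\Lambda pT .
\]
Finally, $\int_0^\infty\varphi(y-x_j)\,dy=x_j+\delta/2$, so $\int_0^TN_a\le T+X+n\delta/2$. Dividing by $p$ completes the proof.
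\end{proof}

Together with Lemma~\ref{lem:basic}, this answers the question in the introduction.

\begin{corollary}\label{cor:basic}
In the basic model, fix $\gamma>0$ and run the layer mechanism with the estimate (\ref{eq:basicD}) and $\delta\le2\gamma/(n+6)$. For every type profile a pure Nash equilibrium exists, and every pure Nash equilibrium satisfies
\[
X\ge\OPT-3\max_iq_i-\gamma .
\]
\end{corollary}

The bound survives if the website overestimates costs. Suppose the true marginal cost of each agent $i$ is pointwise at most that of some type $t_i$ in the model, and $Q$ bounds the true capacities. For example, each agent may have her own constant $C_i\le C$. The conclusion of Lemma~\ref{lem:stop} for the true cost implies the same conclusion for $t_i$. So every pure equilibrium still satisfies the inequality in Theorem~\ref{thm:pure}, with $\OPT$ evaluated at $(t_1,\dots,t_n)$.

\section{Private Types}\label{sec:bayes}

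So far each agent has responded to the actual posts of the others. In this section, types are drawn independently from priors that may differ between agents. Each agent knows the priors and her own type, while the website knows neither. Strategies may be mixed. In a Bayes--Nash equilibrium, each agent's post almost surely maximizes her expected utility given her type. Mixed equilibria under complete information are the special case in which the priors are point masses.

Games with independent types, compact metric type and action spaces, and continuous utilities have such equilibria \cite{MW85}. This covers the basic model with bounded types, if we take $x_i/q_i\in[0,1]$ as the action.

The mechanism is unchanged. The count is now random, but it is close to its mean. Put
\[
S(y)=\sum_{j=1}^n\varphi(y-x_j),\qquad \Delta=\|S-\E S\|,\qquad
\varepsilon=\frac1{\rho n},\qquad s=2+\sqrt{\frac n2\ln(2\rho n^2)} .
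\]

\begin{lemma}\label{lem:conc}
If $x_1,\dots,x_n\in[0,Q]$ are independent, then $\Pr[\Delta>s-1]\le\varepsilon$ and $\E\Delta\le s$.
\end{lemma}

\begin{theorem}\label{thm:bayes}
Suppose the cost model has a $(\Lambda,\rho)$-estimate, and the types are independent with capacities at most $Q$. For every Bayes--Nash equilibrium of the layer mechanism there is a number $p>0$ such that
\[
\E\,\OPT\le\frac1p\left(B+\E\int_0^\infty\Pi_p\right)\le\E X+7\Lambda s(Q+\delta)+\frac{n\delta}2 .
\]
In the basic model, the expected loss is thus $O\bigl(Q\sqrt{n\log n}+n\delta\bigr)$.
\end{theorem}

\begin{proof}
The first inequality holds for every $p$ by Lemma~\ref{lem:layer}. For the second, let $M=\max\{1,\E S\}$, which is a count. Choose $p>0$ so that
\begin{equation}\label{eq:bayesp}
\int_0^TL_p[M]+\bigl((\Lambda+1)s+\Lambda\bigr)pT=B .
\end{equation}
Such a $p$ exists by the continuity argument in the proof of Lemma~\ref{lem:rule}.

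Let $\mathcal G_i$ be the event $\|N_i-M\|\le s$. It depends only on the posts of the agents other than $i$. Both $N_i-S$ and $M-\E S$ take values in $[0,1]$, so $\|N_i-M\|\le\Delta+1$. By Lemma~\ref{lem:conc}, $\Pr[\mathcal G_i]\ge1-\varepsilon$. On $\mathcal G_i$, property (P3) gives $L_p[N_i]\le L_p[M]+(\Lambda+1)sp$. Comparing (\ref{eq:bayesp}) with the equation defining $p_i$, we get $p_i\ge p$ on $\mathcal G_i$.

By independence, the expected reward of agent $i$ for a post $x$ is $\int_0^x\mu_i$, whatever her type, where
\[
\mu_i(z)=\E\bigl[m_{p_i}[N_i](z)\bigr]\ge(1-\varepsilon)\,\E\bigl[m_p[N_i](z)\mid\mathcal G_i\bigr].
\]
The inequality uses (P2) and $m\ge0$. The function $\mu_i$ is bounded, since $m_{p_i}[N_i]\le p_i\le B/\delta$.

Consider a realized type of agent $i$ and a best response $x_i$. Lemma~\ref{lem:stop} gives points $z\downarrow x_i$ with $g_i(z)\ge\mu_i(z)$. For each such $z$, some count $N$ with $\|N-M\|\le s$ satisfies $g_i(z)\ge(1-\varepsilon)m_p[N](z)$. Apply (P4) to this $N$, and note that $\rho\varepsilon N(z)\le1$. Then replace $N$ by $M$, using (P3) on the right and $(p-g_i)_+\le p$ on the left. Letting $z\downarrow x_i$, we obtain for every $y>0$
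\[
M(x_i)\bigl(p-g_i(y)\bigr)_+\le D_p[M]\bigl((1-\varepsilon)y\bigr)+\bigl((\Lambda+1)s+1\bigr)p .
\]
If $i$ has the lowest post among the $k$ strongest agents, then $k\le S(x_i)\le M(x_i)+\Delta$. So, almost surely, for all $y>0$,
\[
\Pi_p(y)\le D_p[M]\bigl((1-\varepsilon)y\bigr)+\bigl((\Lambda+1)s+1+\Delta\bigr)p .
\]
Since $0\le D_p[M]\le pn$ and $\varepsilon n\le1$,
\[
\int_0^TD_p[M]\bigl((1-\varepsilon)y\bigr)\,dy=\frac1{1-\varepsilon}\int_0^{(1-\varepsilon)T}D_p[M]\le\int_0^TD_p[M]+pT .
\]
Integrate the bound on $\Pi_p$ over $(0,T)$, take expectations, and add (\ref{eq:bayesp}). This gives
\[
B+\E\int_0^\infty\Pi_p\le p\int_0^TM+\bigl((2\Lambda+3)s+\Lambda+2\bigr)pT .
\]
Finally, $\int_0^TM\le T+\E X+n\delta/2$, and $(2\Lambda+3)s+\Lambda+3\le7\Lambda s$ because $\Lambda\ge1$ and $s\ge2$.
\end{proof}

For identically distributed types, we can compare with all mechanisms. Consider mechanisms that may know the prior, collect unverifiable reports, randomize and treat agents differently. Let $\BOPT$ be the supremum of $\E X$ over those Bayes--Nash equilibria of such mechanisms in which every type has nonnegative expected utility and the expected total payment is at most $B$.

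\begin{lemma}\label{lem:bopt}
In the basic model with i.i.d.\ types of finite support, $p\cdot\BOPT\le B+n\int_0^\infty\pi_p$ for every $p>0$, where
\[
\pi_p(y)=\sup_{q>y}\ \Pr[q_1\ge q]\left(p-\frac Cq\right)_+ .
\]
Moreover, $n\pi_p\le\E\Pi_p$.
\end{lemma}

Theorem~\ref{thm:bayes} and Lemma~\ref{lem:bopt} give the following bound, which does not depend on the size of the support.

\begin{corollary}\label{cor:bopt}
In the basic model with i.i.d.\ types of finite support in $(0,Q]$, every Bayes--Nash equilibrium of the layer mechanism has $\E X\ge\BOPT-O\bigl(Q\sqrt{n\log n}+n\delta\bigr)$.
\end{corollary}

\section{Lower Bounds}

We now show that the bounds for the basic model are nearly tight. First, the constant $3$ in Corollary~\ref{cor:basic} cannot be replaced by a constant below $1$, even for the best equilibrium.

\begin{theorem}\label{thm:lowerQ}
In the basic model, let $n\ge2$, $B\ge C$ and $\lambda<1$. No continuous sharing rule has, for every type profile, a pure Nash equilibrium with $X\ge\OPT-\lambda\max_iq_i$.
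\end{theorem}

Second, a loss of order $\sqrt n$ is unavoidable with private types, even if the website knows the prior and collects reports.

\begin{theorem}\label{thm:lowern}
In the basic model, let $C=1$ and $B=n/2$. Let the types be i.i.d., equal to $1,\frac12,\frac13$ with probabilities $\frac13,\frac16,\frac12$ respectively. Then $\E\,\OPT-\BOPT=\Omega(\sqrt n)$.
\end{theorem}

In particular, every mechanism that is truthful in dominant strategies, individually rational and within budget loses $\Omega(\sqrt n)$ on some profile with $Q=1$. On that profile, the pure equilibria of the layer mechanism lose at most $3+\gamma$.

\section{A More General Cost Model}

Theorems~\ref{thm:pure} and~\ref{thm:bayes} use the cost model only through Definition~\ref{def:est}. In this section we construct an estimate for smooth convex costs in which weaker types have more convex costs. Qualities now lie in a known range, which we scale to $[0,1]$.

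\begin{definition}[Regular model]\label{def:regular}
A cost model is $K$-regular if all capacities equal $1$ and every marginal cost solves the same equation
\[
g'(y)=\kappa\bigl(y,g(y)\bigr)\quad\text{on }(0,1),\qquad\text{where }\kappa(y,m)=\alpha(y)m+\beta(y,m).
\]
Here $\alpha\ge0$ is continuous on $(0,1]$. The function $\beta$ is continuous on $(0,1]\times[0,\infty)$, is nondecreasing and $K$-Lipschitz in $m$, and has $\beta(y,0)=0$.
\end{definition}

Solutions of this equation do not cross, so any set of nonnegative solutions is a cost model. The definition covers two standard classes.
\begin{enumerate}
\item \emph{Separable costs} $\theta c(x)$ with private $\theta\ge0$. Here $c$ is continuous, $c(0)=0$, and on $(0,1]$ it is twice continuously differentiable with $c'>0$ and $c''\ge0$. Take $\alpha=c''/c'$ and $\beta=0$.
\item \emph{Single-crossing costs} $c(x,\theta)$ that are three times continuously differentiable on $[0,1]\times[\theta_0,\theta_1]$ and satisfy
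\[
c(0,\theta)=0,\qquad c_x>0,\qquad c_{xx}\ge0,\qquad c_{x\theta}>0,\qquad c_{xx\theta}\ge0 .
\]
The last inequality is the usual condition that makes virtual surplus concave \cite[Chapter~7]{FT91}. Take $\alpha=0$ and $\beta(y,c_x(y,\theta))=c_{xx}(y,\theta)$. Extend $\beta(y,\cdot)$ linearly to the origin below this range, and as a constant above it. Its slopes are $c_{xx\theta}/c_{x\theta}$, $c_{xx}/c_x$ and $0$, which are nonnegative and bounded by compactness.
\end{enumerate}

Put $\kappa(y,m)=0$ for $m<0$. Given $p$ and a count $N$, let $D_p[N]$ on $(0,1)$ be the solution of
\begin{equation}\label{eq:ode}
-D'(y)=N(y)\,\kappa\!\left(y,\ p-\frac{D(y)}{N(y)}\right),\qquad D(1^-)=pN(1),
\end{equation}
and let $D_p[N]=p$ on $[1,\infty)$. The right side of (\ref{eq:ode}) is continuous, and it is Lipschitz in $D$ with constant $\alpha(y)+K$. So the solution exists on all of $(0,1)$ and is unique.

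\begin{lemma}\label{lem:regular}
In a $K$-regular model, (\ref{eq:ode}) defines a $(1+\ln n,\ e^K)$-estimate. If $\beta=0$, it defines a $(1,1)$-estimate.
\end{lemma}

\begin{theorem}\label{thm:general}
In a $K$-regular model, run the layer mechanism with the estimate (\ref{eq:ode}) and $\delta=1/n$. This is a continuous and anonymous sharing rule with the following properties.
\begin{enumerate}[label=\roman*)]
\item For every type profile a pure Nash equilibrium exists, and every pure Nash equilibrium has $X\ge\OPT-O(\log n)$.
\item For independent types, every Bayes--Nash equilibrium has
\[
\E X\ge\E\,\OPT-O\bigl(\sqrt{n(K+\log n)}\,\log n\bigr).
\]
\end{enumerate}
For separable costs, the losses are $O(1)$ and $O(\sqrt{n\log n})$. All hidden constants are absolute.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:rule} and Theorems~\ref{thm:pure} and~\ref{thm:bayes} with $Q=1$ and the parameters from Lemma~\ref{lem:regular}.
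\end{proof}

\appendix

\section*{Proof of Theorem \ref{thm:prop}}

\begin{proof}
Take $k$ agents of type $1$ and $kr$ agents of type $1/r$, and let $B=Ck(r+2)$. The reward function
\[
f(x)=C\bigl(x+(r-1)\min\{x,1/r\}\bigr)
\]
has slope $Cr$ up to $1/r$ and slope $C$ afterwards. So posting at capacity is a best response for every agent. A weak agent then receives $C$ and a strong agent less than $2C$, which is within the budget. Hence $\OPT=2k$.

Consider a pure equilibrium of the proportional mechanism. If all weak agents post $0$, then $X\le k$. Otherwise some weak agent has a positive post and nonnegative utility, so $B/X\ge Cr$. In both cases $X\le k(1+2/r)$.
\end{proof}

\section*{Proof of Lemma \ref{lem:layer}}

\begin{proof}
Let $(f,x^*)$ be feasible. Number the agents so that $x_1^*\ge\dots\ge x_n^*$, and put $x_{n+1}^*=0$. Fix $k$, and let $j$ be the weakest of the agents $1,\dots,k$. Then $g_j\ge g_{(k)}$ and $g_j\ge g_k$, so agent $k$ is able to post $x_j^*$. The incentive constraints of $j$ and $k$ give
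\[
f(x_j^*)-f(x_{k+1}^*)\ge\int_{x_{k+1}^*}^{x_j^*}g_j,\qquad
f(x_j^*)-f(x_k^*)\le\int_{x_k^*}^{x_j^*}g_k\le\int_{x_k^*}^{x_j^*}g_j .
\]
Subtracting, we get $f(x_k^*)-f(x_{k+1}^*)\ge\int_{x_{k+1}^*}^{x_k^*}g_{(k)}$. Since $f(0)\ge0$, we have
\[
B\ge\sum_{i=1}^nf(x_i^*)\ge\sum_{k=1}^nk\bigl(f(x_k^*)-f(x_{k+1}^*)\bigr).
\]
Therefore
\[
p\sum_{i=1}^nx_i^*-B\le\sum_{k=1}^n\int_{x_{k+1}^*}^{x_k^*}k\bigl(p-g_{(k)}\bigr)\le\int_0^\infty\Pi_p .\qedhere
\]
\end{proof}

\section*{Proof of Lemma \ref{lem:basic}}

\begin{proof}
Write $D,L,m$ for $D_p[N],L_p[N],m_p[N]$. Letting $z\to\infty$ in (\ref{eq:basicD}) shows that $D\ge p$. So we may replace $p-C/z$ by its positive part, which lies in $[0,p]$. This gives (P1), and (P3) with $\Lambda=1$. Property (P2) follows from (\ref{eq:basicD}) and
\[
L(y)=\inf_{z\ge y}\left\{p\bigl(N(y)-N(z)\bigr)+\frac{CN(z)}z\right\}.
\]

Next let $y<y'$. For $z\ge y'$, we have $N(z)(p-C/z)_+/N(y)\le D(y')/N(y')$. For $y\le z<y'$, we have
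\[
\frac{N(z)(p-C/z)_+}{N(y)}\le\left(p-\frac C{y'}\right)_+\le\frac{D(y')}{N(y')} .
\]
So $D/N$ is nondecreasing, and $m=p-D/N$ is nonincreasing. Since $g_q$ is nondecreasing, (P5) follows.

We now prove (P4) for $\varepsilon=0$. Suppose $g_q(z)\ge m(z)$, and put $A=N(z)(p-C/q)$. We may assume $A>0$, and we must show that $D(y)\ge A$ for all $y<q$. There are two cases.
\begin{enumerate}
\item If $q\le z$, then $D(y)\ge N(z)(p-C/z)\ge A$.
\item If $q>z$, then the hypothesis reads $C/q\ge p-D(z)/N(z)$, that is, $D(z)\ge A$. This settles $y\le z$. If $z<y<q$, then every $w\in[z,y]$ satisfies
\[
N(w)(p-C/w)\le N(z)(p-C/y)_+<A .
\]
So the interval $[z,y]$ does not affect the supremum defining $D(z)$, and $D(y)=D(z)\ge A$.
\end{enumerate}

Finally, suppose $g_q(z)\ge(1-\varepsilon)m(z)$, and let $\hat q=(1-\varepsilon)q$. Then $g_{\hat q}(z)\ge g_q(z)/(1-\varepsilon)\ge m(z)$. For $y<q$ we have $(1-\varepsilon)y<\hat q$, so the case $\varepsilon=0$ gives
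\[
N(z)\left(p-\frac Cq\right)=(1-\varepsilon)N(z)\left(p-\frac C{\hat q}\right)+\varepsilon pN(z)\le D\bigl((1-\varepsilon)y\bigr)+\varepsilon pN(z).
\]
For $y\ge q$, the left side of (P4) is zero.
\end{proof}

\section*{Proof of Lemma \ref{lem:rule}}

\begin{proof}
Each $N_i$ is a count. By (P2), for $p<p'$ we have $0\le L_{p'}[N]-L_p[N]\le(p'-p)n$. Together with (P3), this shows that $L_p[N]$ and $m_p[N]$ are jointly continuous in $(p,N)$ in the supremum norm. Also, $N_i$ and $H_i$ are continuous in $x$.

The left side of the equation defining $p_i$ is therefore continuous in $(p,x)$. It is strictly increasing in $p$, and by (P1) it lies between $\Lambda pH_i$ and $(n+\Lambda)pH_i$. So $p_i$ exists, is unique, and is continuous in $x$. It follows that $R_i$ is continuous and nonnegative. Anonymity is clear from the definition.

It remains to check the budget. Let $a$ be an agent with the largest price, and put $p=p_a$. By (P2),
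\[
\sum_jR_j(x)\le\int_0^\infty\sum_{j:\,x_j\ge y}m_p[N_j](y)\,dy .
\]
If $y\ge H_a$, only $j=a$ can appear in the inner sum. Its term is zero, by (P1) and $N_a(y)=1$.

Now let $y<H_a$, and put $S=\sum_{j=1}^n\varphi(y-x_j)$. The inner sum has at most $S$ terms, and $S\le N_a(y)$. Each $j$ with $x_j\ge y$ has $N_j(y)=S$. By (P3) and $\|N_j-N_a\|\le1$, each such $j$ satisfies
\[
m_p[N_j](y)=\frac{pS-D_p[N_j](y)}S\le\frac{L_p[N_a](y)+\Lambda p}S .
\]
The inner sum is thus at most $L_p[N_a](y)+\Lambda p$, whose integral over $(0,H_a)$ equals $B$.
\end{proof}

\section*{Proof of Lemma \ref{lem:stop}}

\begin{proof}
If $x=q_t$, then $g_t(z)=\infty$ for all $z>x$. If $x<q_t$ and $\mu>g_t$ on some interval $(x,x')$ with $x<x'\le q_t$, then $x'$ is strictly better than $x$, a contradiction.
\end{proof}

\section*{Proof of Lemma \ref{lem:conc}}

\begin{proof}
The function $\E S$ is continuous and nonincreasing, and $S(0)=n$ and $S(T)=0$ surely. Choose $0=y_n<y_{n-1}<\dots<y_0=T$ with $\E S(y_k)=k$. Each $S(y_k)$ is a sum of $n$ independent variables in $[0,1]$, so Hoeffding's inequality gives
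\[
\Pr\bigl[|S(y_k)-k|>s-2\bigr]\le2e^{-2(s-2)^2/n}=\varepsilon/n .
\]
Take a union bound over $k=1,\dots,n-1$. Outside an event of probability at most $\varepsilon$, all these deviations are at most $s-2$. Then $\Delta\le s-1$, because $S$ and $\E S$ are monotone. Since $\Delta\le n$ always, $\E\Delta\le s-1+\varepsilon n\le s$.
\end{proof}

\section*{Proof of Lemma \ref{lem:bopt}}

\begin{proof}
Let the support be $q^1>\dots>q^r$, and put $\theta_l=C/q^l$. Fix an equilibrium and an agent. Let $\xi_l\le q^l$ and $U_l\ge0$ be her expected quality and expected utility when her type is $q^l$. A stronger type can copy the strategy of a weaker one, so
\[
U_l\ge U_j+(\theta_j-\theta_l)\xi_j\qquad\text{for }j>l .
\]
Put $\hat\xi_l=\max_{j\ge l}\xi_j\le q^l$. We claim that
\[
U_l\ge\sum_{j>l}(\theta_j-\theta_{j-1})\hat\xi_j .
\]
This is clear for $l=r$. For $l<r$, choose $j>l$ with $\xi_j=\hat\xi_{l+1}$. Then $\hat\xi_{l+1}=\dots=\hat\xi_j=\xi_j$, so the claim for $l$ follows from the claim for $j$.

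The expected payment to type $q^l$ is $U_l+\theta_l\xi_l$. For $0<y<\hat\xi_1$, let $j(y)$ be the largest $j$ with $\hat\xi_j>y$. By the claim,
\[
p\xi_l-(U_l+\theta_l\xi_l)\le\int_0^{\hat\xi_l}\Bigl((p-\theta_l)_+-(\theta_{j(y)}-\theta_l)\Bigr)dy\le\int_0^{\hat\xi_l}\bigl(p-\theta_{j(y)}\bigr)_+dy .
\]
We have $y<\hat\xi_l$ exactly when $q^l\ge q^{j(y)}$, and $q^{j(y)}>y$. So the average of the right side over the agent's type is at most $\int_0^\infty\pi_p$. Summing over the agents proves the first statement.

For the second, if $q>y$ and $k$ agents have type at least $q$, then $\Pi_p(y)\ge k(p-C/q)_+$. Take expectations, and then the supremum over $q$.
\end{proof}

\section*{Proof of Theorem \ref{thm:lowerQ}}

\begin{proof}
Suppose $R$ is such a rule, and let $f(x)=R_1(x,0,\dots,0)$. Give agent $1$ the type $q$ and all other agents the type $\eta<q$. Paying $C$ for any quality of at least $q$, and nothing otherwise, shows that $\OPT\ge q$. So some equilibrium has $x_1\ge(1-\lambda)q-n\eta$. Let $\eta\to0$ along a sequence on which $x_1$ converges. By continuity, the limit $x(q)\ge(1-\lambda)q$ maximizes $f(x)-Cx/q$ over $[0,q]$.

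Let $V(q)\in[0,B]$ be the value of this maximum. Type $2q$ can post $x(q)$, so for every $q>0$,
\[
V(2q)\ge V(q)+\frac{Cx(q)}{2q}\ge V(q)+\frac{(1-\lambda)C}2 .
\]
Iterating this inequality contradicts $V\le B$.
\end{proof}

\section*{Proof of Theorem \ref{thm:lowern}}

\begin{proof}
For each of the three types $q$, we have $\Pr[q_1\ge q](4-1/q)=1$. So $\pi_4$ equals $1$ on $(0,1)$ and $0$ afterwards, and Lemma~\ref{lem:bopt} gives $\BOPT\le3n/8$.

Let $u$ be the realized fraction of agents of type $1$, and $v$ the fraction of type at least $1/2$. We consider two reward functions.
\begin{enumerate}
\item Let $f(x)=x+\min\{x,\ell\}$ with $0\le\ell\le1/2$. The posts $1,\ell,0$ are best responses for the three types, and they cost $n(u+(2v-u)\ell)$ in total. Spending the whole budget gives $\ell=(\frac12-u)/(2v-u)$ and
\[
\frac Xn=G_1(u,v):=u+\frac{(v-u)(\frac12-u)}{2v-u} .
\]
\item Let $f(x)=x+2\min\{x,\ell\}$ with $0\le\ell\le1/3$. The posts $1,\ell,\ell$ are best responses, and they cost $n(u+(3-u)\ell)$ in total. Spending the whole budget gives $\ell=(\frac12-u)/(3-u)$ and
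\[
\frac Xn=G_2(u,v):=u+\frac{(1-u)(\frac12-u)}{3-u} .
\]
\end{enumerate}
At the mean $(u,v)=(\frac13,\frac12)$, the two values of $\ell$ are $\frac14$ and $\frac1{16}$. So both schemes are feasible in a fixed neighborhood of the mean. At the mean, $G_1=G_2=\frac38$, while $\partial G_1/\partial v=\frac18$ and $\partial G_2/\partial v=0$. The gradients $w_1,w_2$ there are thus different.

Put $Z=(u-\frac13,v-\frac12)$. By Taylor's theorem, there is an absolute constant $A$ such that
\[
\frac{\OPT}n\ge\frac38+\max\{w_1\cdot Z,\ w_2\cdot Z\}-A|Z|^2
\]
near the mean. After enlarging $A$, this holds for all $Z$, since $\OPT\ge0$. We have $\E Z=0$ and $\E|Z|^2=O(1/n)$, so
\[
\E\,\OPT\ge\frac{3n}8+\frac n2\,\E\bigl|(w_1-w_2)\cdot Z\bigr|-O(1).
\]
By the central limit theorem, $\sqrt nZ$ converges to a nondegenerate Gaussian vector. So the middle term is $\Omega(\sqrt n)$.
\end{proof}

\section*{Proof of Lemma \ref{lem:regular}}

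\begin{proof}
We use the comparison principle that follows from Gr\"onwall's inequality. Let $u,v$ be absolutely continuous on a compact interval, and let $\Psi(y,\cdot)$ be Lipschitz uniformly in $y$.
\begin{itemize}
\item \emph{Forward.} If $u'\ge\Psi(y,u)$ and $v'\le\Psi(y,v)$ almost everywhere, and $u\ge v$ at the left end, then $u\ge v$ throughout.
\item \emph{Backward.} If $-u'\ge\Psi(y,u)$ and $-v'\le\Psi(y,v)$ almost everywhere, and $u\ge v$ at the right end, then $u\ge v$ throughout.
\end{itemize}
On $[1,\infty)$, properties (P1)--(P3) are immediate and all marginal costs are infinite. We therefore work on $(0,1)$, and values at $1$ mean left limits. Write $D,L,m$ for $D_p[N],L_p[N],m_p[N]$, and put
\[
F(y,k,u)=k\,\kappa(y,p-u/k).
\]
For $u\ge0$, this is nondecreasing in $k>0$. Equation (\ref{eq:ode}) says $-D'=F(y,N,D)$. It implies $L(1)=m(1)=0$ and, almost everywhere,
\begin{align}
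-L'&=-pN'-N\kappa(y,L/N),\label{eq:L}\\
m'&=\kappa(y,m)+(p-m)N'/N.\label{eq:m}
\end{align}

\emph{(P1).} Since $F\ge0$, the function $D$ is nonincreasing, and $D\ge pN(1)\ge p$. Since $-pN'\ge0$, backward comparison of $L$ with the zero function in (\ref{eq:L}) gives $L\ge0$. In particular, $0\le m\le p$.

\emph{(P2).} The right sides and terminal values in (\ref{eq:ode}) and (\ref{eq:L}) are nondecreasing in $p$. Backward comparison gives the claim.

\emph{(P3).} Let $\eta=\|N-M\|$, and put
\[
h(y)=\int_y^1\kappa\bigl(w,m(w)\bigr)\,dw,\qquad U=D+\eta(p+h).
\]
Since $h\ge0$ and $D/N\le p$, we have $U/(N+\eta)\ge D/N$. Hence
\[
F(y,M,U)\le F(y,N+\eta,U)\le(N+\eta)\kappa(y,m)=-U' .
\]
Also $U(1)=p(N(1)+\eta)\ge pM(1)$. Backward comparison gives $D_p[M]\le U$. By (\ref{eq:m}),
\[
h(y)=-m(y)+\int_y^1(p-m)\frac{-N'}N\le p\ln n .
\]
So $D_p[M]\le D+(1+\ln n)p\eta$, and exchanging $N$ and $M$ proves (P3). If $\beta=0$, take $U=D+\eta p$ instead. Then $F(y,N+\eta,U)=\alpha L=-U'$, and the same comparison gives (P3) with $\Lambda=1$.

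\emph{(P4).} Let $g=g_t$ and $k=N(z)$, and suppose $g(z)\ge(1-\varepsilon)m(z)$. Since $D$ is positive and nonincreasing, it suffices to show that
\begin{equation}\label{eq:goal}
k\bigl(p-g(y)\bigr)\le D(y)+e^K\varepsilon pk\qquad\text{for }0<y<1 .
\end{equation}
If $z\ge1$, this follows from $kp\le N(1)p\le D(y)$. So let $z<1$.

Let $\hat g$ solve $\hat g'=\kappa(y,\hat g)$ with $\hat g(z)=m(z)$, and put $V=k(p-\hat g)$. Then $-V'=F(y,k,V)$ and $V(z)=D(z)$. To the left of $z$ we have $N\ge k$, so $-D'\ge F(y,k,D)$. To the right of $z$ we have $N\le k$, so $D'\ge-F(y,k,D)$. Backward and forward comparison from $z$ give
\begin{equation}\label{eq:V}
k(p-\hat g)\le D\qquad\text{on }(0,1).
\end{equation}
If $g(z)\ge\hat g(z)$, then $g\ge\hat g$ everywhere, and (\ref{eq:goal}) follows. Otherwise $0\le g<\hat g$ everywhere, and there are two cases.
\begin{enumerate}
\item Let $y\le z$. The difference $\hat g-g$ is nondecreasing, because $\kappa$ is nondecreasing in $m$. So $\hat g(y)-g(y)\le\varepsilon m(z)\le\varepsilon p$, and (\ref{eq:V}) gives (\ref{eq:goal}).
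\item Let $y>z$. The function $u=1-g/\hat g$ takes values in $[0,1]$, has $u(z)\le\varepsilon$, and satisfies
\[
u'=\frac{g\,\beta(y,\hat g)-\hat g\,\beta(y,g)}{\hat g^2}\le\frac{\beta(y,\hat g)-\beta(y,g)}{\hat g}\le Ku .
\]
Hence $u(y)\le e^K\varepsilon$. Since $p-g=(1-u)(p-\hat g)+up$ and $D\ge0$, inequality (\ref{eq:V}) gives (\ref{eq:goal}).
\end{enumerate}
If $\beta=0$, we may take $K=0$, so that $\rho=1$.

\emph{(P5).} By (\ref{eq:m}), we have $m'\le\kappa(y,m)$ almost everywhere. Forward comparison with $g_t$ gives the claim.
\end{proof}

\end{document}
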